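\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\wl}{\underline{\omega}}
\newcommand{\wu}{\overline{\omega}}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\allowdisplaybreaks[3]

\title{A Sharp Gain-to-Droop Condition Against Persistent Windup in Decentralized Frequency Containment Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

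\begin{document}
\maketitle

\begin{abstract}
This paper studies windup in the decentralized control barrier function (CBF) filters proposed by Ajeyemi and Dall'Anese for frequency containment with grid-following inverters. Under power limits, the output of each filter is clipped but its state is not. We ask which tunings guarantee that the state recovers, for the reduced linear network model with constant loads and exact measurements. Let $a$ be the common barrier slope, and let $k_i$ and $D_i$ be the filter gain and the droop gain of inverter $i$. We prove that if $ak_i\leq4D_i$ at every inverter, then the frequency converges on every connected network, for every headroom, filter time constant, and initial state. If the primary-control equilibrium is strictly inside the frequency limits, the filters also switch off in finite time. Such an equilibrium is not sufficient by itself: for every filter tuning, a lightly damped two-bus system has a periodic solution that winds up and violates the limits in every period. The constant $4$ is optimal. If a single inverter has $ak_i>4D_i>0$, then, for every sufficiently small time constant, it winds up along a periodic solution of some network whose other inverters all satisfy the condition.
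\end{abstract}

\section{Introduction}

Grid-following (GFL) inverters can change their active power much faster than turbine-governors, and can therefore limit the frequency excursion that follows a contingency. Ajeyemi and Dall'Anese~\cite{source} recently designed a controller for this task using control barrier functions (CBFs)~\cite{ames}. Each inverter runs a scalar dynamic filter, driven by its own frequency and rate of change of frequency (RoCoF), and adds the filter state to its droop response. Together, the filters approximate a centralized quadratic program without exchanging any data.

An inverter has finite headroom. In~\cite{source}, this is handled by clipping the correction and leaving the filter state free, so the state can wind up. The bounds in~\cite{source} take the size of the clipping error as given, and the discussion of finite activation time assumes that trajectories converge. The authors expect that windup does not persist when primary control settles the frequency strictly inside its limits, and their simulations agree with this expectation.

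This paper asks when the expectation is correct. For a guarantee that holds on all networks, the answer depends on one dimensionless number per inverter, $ak_i/D_i$, where $a$ is the barrier slope, $k_i$ the filter gain, and $D_i$ the droop gain. The critical value is $4$.

\emph{Connections to the literature}.
Local dynamic CBF filters were developed in~\cite{local}, and proximal flows that track a CBF program in~\cite{marvi}. Actuator limits and closed-loop stability are among the open issues listed for such filters in~\cite{survey}. A static barrier-based frequency controller with a stability guarantee is given in~\cite{zhang}. In general, static safety filters can create undesired equilibria and limit cycles~\cite{mestres1}. For linear plants, their global stability has been certified with common quadratic Lyapunov functions and positive-real tests~\cite{mestres2,mousavi,lawan}. These results involve neither a filter state nor a saturated input. For a class of capacity-limited networks,~\cite{agner} proves global stability of decentralized PI control under local tuning rules; those controllers have an anti-windup term, which the filter of~\cite{source} does not have.

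Our sufficiency proof combines an integral storage function of Lur'e--Popov type~\cite{khalil} with shifted and Krasovskii passivity of the plant~\cite{kawano}. It uses a form of the filter that resembles the multiplier update in~\cite{dhingra}. The necessity proof treats a clipped filter as a frequency converter. This idea comes from the frequency-power formulas for nonlinear resistors~\cite{page,skoog}. The proof is also related in spirit to converse passivity theorems~\cite{khong} and to the construction of periodic solutions from multiplier duality in~\cite{seiler}. In our setting the nonlinearity is prescribed, and the destabilizing environment must be a power network. To our knowledge, neither a convergence guarantee nor a counterexample was available for the clipped filter.

\emph{Contributions}. All results concern the reduced model of~\cite{source}, with constant loads and exact measurements.

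\noindent\emph{(c1)} We show that the local condition $ak_i\leq4D_i$ implies global convergence of the frequency, for any headroom and without time-scale separation. We identify the limit. When the primary-control equilibrium is strictly admissible, we show that the filters switch off and we bound their total activity.

\noindent\emph{(c2)} For every filter tuning, we construct a two-bus system with a strictly admissible primary-control equilibrium and a periodic solution that winds up and violates the frequency limits in every period.

\noindent\emph{(c3)} We show that the constant $4$ cannot be increased. For small time constants, one inverter that exceeds it is enough to sustain windup in a suitable network, even if all other inverters satisfy the condition with a large margin.

Section~\ref{sec:model} states the problem. Section~\ref{sec:suff} gives the local condition, Section~\ref{sec:nec} gives the counterexamples, and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

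\section{Preliminaries and Problem Formulation}
\label{sec:model}

\emph{Notation:} We write $\one$ for the all-ones vector, $\col(\cdot)$ for stacking, $\proj_I$ for the projection onto an interval $I$, and $\textsf{ReLU}(r)=\max\{0,r\}$. The imaginary unit is $\jj$, and $^*$ is the conjugate transpose. For a $T$-periodic function $f$, let $\nu_n:=2\pi n/T$ and
\[
 \hat f_n:=\frac1T\int_0^Tf(t)e^{-\jj\nu_nt}dt,\qquad
 \|f\|_2^2:=\frac1T\int_0^T|f(t)|^2dt .
\]
Hats always denote Fourier coefficients. The space $H^2$ consists of the periodic functions with square-integrable second derivative; it is compactly embedded in $C^1$. We use Schauder's theorem in the following form: a continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its range is relatively compact.

\subsection{Power Transmission System Model}

Consider a connected network with Laplacian $\cB$, generator buses $\cG\neq\emptyset$, and remaining buses $\cA$. The GFL buses form a set $\cF\subseteq\cA$ of size $m$. The Kron-reduced Laplacian is $\cB_{\rm r}:=\cB_{\cG\cG}-\cB_{\cG\cA}\cB_{\cA\cA}^{-1}\cB_{\cA\cG}$. The frequency-divider matrix $\Phi$ consists of the rows of $-\cB_{\cA\cA}^{-1}\cB_{\cA\cG}$ indexed by $\cF$. It is nonnegative, and $\Phi\one=\one$.

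Let $\theta_{\cG}$ collect the generator angles relative to the last generator, $\omega_{\cG}$ the frequency deviations, and $p_{\rm m}$ the mechanical powers. The reduced model of~\cite{source} is
\begin{subequations}
\label{eq:plant}
\begin{align}
 \dot\theta_i&=\omega_i-\omega_{\rm ref},\\
 M_{\cG}\dot\omega_{\cG}&=-\cB_{\rm r}\col(\theta_{\cG},0)+p_{\rm m}-D_{\rm e}\omega_{\cG}\nonumber\\
 &\quad+p^{\rm d}+\Phi^\top u,\\
 T_{\cG}\dot p_{\rm m}&=-p_{\rm m}-R_{\cG}^{-1}\omega_{\cG}+\bar p^{\rm sg},
\end{align}
\end{subequations}
with GFL frequencies $\omega_{\cF}=\Phi\omega_{\cG}$ and $D_{\rm e}:=D_{\cG}+\Phi^\top D_{\cF}\Phi$. The positive diagonal matrices $M_{\cG}$, $D_{\cG}$, $T_{\cG}$, and $R_{\cG}$ contain the inertias, dampings, governor time constants, and governor droop coefficients. The matrix $D_{\cF}=\diag(D_i)_{i\in\cF}\succeq0$ contains the inverter droop gains, and $u\in\real^m$ is the applied power correction. The vector $d:=\col(p^{\rm d},\bar p^{\rm sg})$ accounts for scheduled powers and post-contingency loads, and it is constant.

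With $x:=\col(\theta_{\cG},\omega_{\cG},p_{\rm m})$, we write~\eqref{eq:plant} as $\dot x=Ax+Bd+Gu$, $\omega_{\cF}=Cx$. The energy
\begin{align*}
 E(x):={}&\tfrac12\col(\theta_{\cG},0)^\top\cB_{\rm r}\col(\theta_{\cG},0)\\
 &+\tfrac12\omega_{\cG}^\top M_{\cG}\omega_{\cG}+\tfrac12p_{\rm m}^\top R_{\cG}T_{\cG}p_{\rm m}
\end{align*}
is positive definite, and along $\dot x=Ax+Gu$ it satisfies
\begin{equation}
 \dot E=-\omega_{\cG}^\top D_{\rm e}\omega_{\cG}-p_{\rm m}^\top R_{\cG}p_{\rm m}+u^\top Cx .
 \label{eq:energy}
\end{equation}
By LaSalle's principle, $A$ is Hurwitz. For constant $u$, all frequencies at the unique equilibrium equal $\omega^\infty+\one^\top u/\beta$, where
\[
 \beta:=\one^\top(D_{\rm e}+R_{\cG}^{-1})\one,\qquad \omega^\infty:=\one^\top d/\beta .
\]
Thus $\omega^\infty$ is the frequency reached by primary control alone. The corresponding state is denoted by $x^\infty$.

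\subsection{Dynamic Filter With Power Limits}

Fix frequency limits $\wl<0<\wu$, a slope $a>0$, a time constant $\epsilon>0$, gains $K=\diag(k_i)\succ0$, and finite power limits $\zl_i\leq0\leq\zu_i$. With exact measurements, the clipped filter of~\cite{source} at bus $i\in\cF$ is
\begin{subequations}
\label{eq:filter}
\begin{align}
 \epsilon\dot z_i={}&-z_i+\textsf{ReLU}\bigl(z_i-k_i[a(\omega_i-\wl)+\dot\omega_i]\bigr)\nonumber\\
 &-\textsf{ReLU}\bigl(-z_i-k_i[a(\wu-\omega_i)-\dot\omega_i]\bigr),\label{eq:filter-a}\\
 u_i={}&\proj_{[\zl_i,\zu_i]}(z_i).
\end{align}
\end{subequations}
The closed loop~\eqref{eq:plant},~\eqref{eq:filter} has a globally Lipschitz vector field. Its solutions are therefore unique and complete, and $u$ and $\dot x$ are locally Lipschitz in time. Define
\[
 \kappa_i:=ak_i,\qquad y_i:=\omega_i+\dot\omega_i/a .
\]
The arguments of the two $\textsf{ReLU}$ terms are $\kappa_i(\wl-y_i+z_i/\kappa_i)$ and $\kappa_i(y_i-z_i/\kappa_i-\wu)$. Hence~\eqref{eq:filter-a} is equivalent to
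\begin{equation}
 \epsilon\dot z_i=\kappa_i(w_i-y_i),\quad
 w_i:=\proj_{[\wl,\wu]}(y_i-z_i/\kappa_i).
 \label{eq:w}
\end{equation}

\subsection{Problem Statement}

A solution exhibits \emph{persistent windup} if the clipping error $z-u$ does not tend to zero. The filters \emph{switch off} if all $\textsf{ReLU}$ terms vanish after a finite time, so that $\epsilon\dot z=-z$ from then on.

\begin{problem}[Recovery from windup]
\label{prob}
Find a condition on the parameters of each inverter that excludes persistent windup on every network, for every headroom, time constant, and initial state, whenever $\wl<\omega^\infty<\wu$. Determine whether the condition can be relaxed. \hfill$\Box$
\end{problem}

\section{A Local Condition for Recovery From Windup}
\label{sec:suff}

A wound-up state takes time to discharge. During that time, the inverter may keep injecting power into a frequency that is already high. The next lemma bounds the energy that can be supplied in this way. The bus index is omitted.

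\begin{lemma}[Dissipation inequality for the clipped filter]
\label{lem:diss}
Let $\omega^\star\in\real$ and $u^\star\in[\zl,\zu]$ satisfy one of the following:

\noindent(a) $\omega^\star\in[\wl,\wu]$, and $u^\star(w-\omega^\star)\geq0$ for all $w\in[\wl,\wu]$;

\noindent(b) $\omega^\star<\wl$ and $u^\star=\zu$, or $\omega^\star>\wu$ and $u^\star=\zl$.

\noindent With $u=\proj_{[\zl,\zu]}(z)$, define
\begin{align*}
 S(z):={}&\frac\epsilon\kappa\int_{u^\star}^z\bigl(\proj_{[\zl,\zu]}(r)-u^\star\bigr)dr\\
 &+\frac1a\max\{(\omega^\star-\wl)u,\,(\omega^\star-\wu)u\}.
\end{align*}
Then $S$ is bounded below, $S\geq0$ in case (a), and almost everywhere along closed-loop solutions
\begin{equation}
 \dot S+\Bigl(u-u^\star+\frac{\dot u}a\Bigr)(y-\omega^\star)\leq\frac\kappa4(y-\omega^\star)^2 .
 \label{eq:diss}
\end{equation}
\hfill$\Box$
\end{lemma}

In the same variables, the droop of the inverter absorbs $D(y-\omega^\star)^2$. This suggests the local condition
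\begin{equation}
 ak_i\leq4D_i,\qquad i\in\cF .
 \label{eq:rule}
\end{equation}
Since $D_{\cG}\succ0$, condition~\eqref{eq:rule} implies, on every network, that
\begin{equation}
 c_D:=\lambda_{\min}\bigl(D_{\rm e}-\tfrac a4\Phi^\top K\Phi\bigr)>0 .
 \label{eq:matrixrule}
\end{equation}
To describe the limit of the frequency, let
\begin{equation}
 \begin{aligned}
 \mathcal I&:=[\omega^\infty+\one^\top\zl/\beta,\ \omega^\infty+\one^\top\zu/\beta],\\
 \omega^\star&:=\proj_{\mathcal I}\bigl(\proj_{[\wl,\wu]}(\omega^\infty)\bigr).
 \end{aligned}
 \label{eq:limit}
\end{equation}
The interval $\mathcal I$ consists of the equilibrium frequencies that the available headroom can produce.

\begin{proposition}[Global convergence under clipping]
\label{prop:conv}
Suppose that~\eqref{eq:rule}, or more generally~\eqref{eq:matrixrule}, holds. Then, for every $\epsilon>0$ and all power limits, every solution of~\eqref{eq:plant},~\eqref{eq:filter} has the following properties.

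\noindent(i) $\omega_i(t)\to\omega^\star$ for all $i\in\cG\cup\cF$, with $\omega^\star$ as in~\eqref{eq:limit}.

\noindent(ii) If $\mu:=\min\{\omega^\infty-\wl,\wu-\omega^\infty\}>0$, then $x(t)\to x^\infty$, $z(t)\to0$, and the filters switch off. If, in addition, $z(0)=0$, then for every $i\in\cF$
\begin{equation}
 \int_0^\infty\!\min\Bigl\{|z_i|,\frac{\kappa_i\mu}2\Bigr\}dt\leq\frac{\kappa_iV_0}{2\mu c_D},
 \label{eq:activity}
\end{equation}
where $V_0:=E\bigl((I+A/a)(x(0)-x^\infty)\bigr)$. \hfill$\Box$
\end{proposition}

We make four comments on this result.

\emph{(i) Assumptions.} Let $\Gamma:=\Phi M_{\cG}^{-1}\Phi^\top$. The tracking bounds of~\cite{source} require a small $\epsilon$ and the gain condition
\begin{equation}
 \lambda_{\max}(K^{1/2}\Gamma K^{1/2})<2 .
 \label{eq:gain}
\end{equation}
Proposition~\ref{prop:conv} needs neither, and it allows $\Gamma$ to be singular. The right-hand side of~\eqref{eq:activity} does not depend on $\epsilon$ or on the headroom.

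\emph{(ii) Pooling of headroom.} The limit $\omega^\star$ is admissible whenever $\mathcal I$ meets $[\wl,\wu]$. Otherwise, it is the point of $\mathcal I$ closest to the admissible band. In steady state, the filters thus perform as if they shared their headroom.

\emph{(iii) Effect on containment.} By~\eqref{eq:w}, the signal $\psi_i:=\omega_i+\epsilon z_i/k_i$ satisfies $\psi_i+\dot\psi_i/a=w_i+\epsilon z_i/k_i$. If $\omega_i(0)$ is admissible, then $\psi_i$ remains in $[\wl+\epsilon\zl_i/k_i,\wu+\epsilon\zu_i/k_i]$ for as long as $z_i$ has stayed in $[\zl_i,\zu_i]$. Until then, the frequency violation at bus $i$ is at most $(\epsilon/k_i)(\zu_i-\zl_i)$. When $D_i>0$ for all $i$, one can therefore meet~\eqref{eq:rule} by reducing $K$ and $\epsilon$ by a common factor, which leaves this bound unchanged.

\emph{(iv) Role of clipping.} Suppose that $a\epsilon\leq1$, that $\omega^\star$ is admissible, and that $u^\star=0$. The proof of Lemma~\ref{lem:diss} shows that the right-hand side of~\eqref{eq:diss} can be replaced by zero while $z\in[\zl,\zu]$. For $a\epsilon\leq1$, the oscillations in the next section are therefore caused by windup.

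\section{Persistent Windup and Sharpness of the Condition}
\label{sec:nec}

\subsection{Periodic Solutions With Windup}

We first show that no choice of $a$, $k$, and $\epsilon$ excludes persistent windup if damping is not taken into account.

\begin{proposition}[Persistent windup on two buses]
\label{prop:two}
Let $a,k,\epsilon,M>0$ and $\wl<0<\wu$ be arbitrary. There is a system~\eqref{eq:plant},~\eqref{eq:filter} with one generator of inertia $M$, one inverter of gain $k$, and $\wl<\omega^\infty<\wu$, that has a periodic solution on which $z>\zu$ for at least half of each period and
\[
 \min_t\omega(t)\leq\wl-\tfrac15(\wu-\wl).
\]
\hfill$\Box$
\end{proposition}

In particular, the gain condition~\eqref{eq:gain} and an arbitrarily small $\epsilon$ do not prevent persistent windup. The damping in this example is very small, so the example does not locate the threshold. The next result does, and it completes the answer to Problem~\ref{prob}.

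\begin{proposition}[Optimality of the constant $4$]
\label{prop:sharp}
Let $a,k_1,D_1>0$ satisfy $ak_1>4D_1$, and fix $\varrho>0$ and $\wl<0<\wu$. For every sufficiently small $\epsilon>0$, there exist a connected network, power limits, and a constant $d$ such that:

\noindent(i) inverter $1$ has gain $k_1$ and droop $D_1$, and every other inverter satisfies $ak_i=\varrho D_i$;

\noindent(ii) condition~\eqref{eq:gain} holds and $\wl<\omega^\infty<\wu$;

\noindent(iii) the closed loop~\eqref{eq:plant},~\eqref{eq:filter} has a periodic solution with $0<\min_tz_1(t)<\zu_1<\max_tz_1(t)$. \hfill$\Box$
\end{proposition}

For $\varrho\leq4$, only one inverter violates~\eqref{eq:rule}. For $\varrho=ak_1/D_1$, all inverters have the same gain-to-droop ratio, which can be arbitrarily close to $4$.

Both propositions are worst-case statements. The networks in Proposition~\ref{prop:sharp} are large and have lightly damped modes over a wide range of frequencies, and $\omega^\infty$ may be close to $\wl$. We do not claim that the periodic solutions are attracting, or that a given grid fails when~\eqref{eq:rule} is violated.

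The rest of this section presents the steps of the construction.

\subsection{Periodic Regimes and Their Spectra}

Let $h:=y-\wl$. When $z\geq0$ and $h\leq\wu-\wl$, equation~\eqref{eq:w} reduces to
\begin{equation}
 \epsilon\dot z=-\min\{z,\kappa h\}.
 \label{eq:oneside}
\end{equation}

\begin{lemma}[Periodic response]
\label{lem:per}
Let $h$ be bounded, measurable, and $T$-periodic, with $\hat h_0>0$. Then~\eqref{eq:oneside} has a unique $T$-periodic solution $z=z[h]$, and
\[
 0\leq z\leq\kappa\|h\|_\infty(1+T/\epsilon),\qquad\epsilon|\dot z|\leq\kappa\|h\|_\infty .
\]
If $h<0$ on a set of positive measure, then $z>0$. If a uniformly bounded sequence of $T$-periodic inputs converges to $h$ in $L^1$, then the responses converge uniformly to $z[h]$. \hfill$\Box$
\end{lemma}

\begin{definition}[Regime and spectrum]
Fix $a$, $\epsilon$, and $T$. A \emph{regime} consists of positive numbers $\kappa,D,\zu$ and an input $h$ as in Lemma~\ref{lem:per}. It has \emph{degree at most $N$} if $\hat h_n=0$ for $n>N$. With $u:=\min\{z[h],\zu\}$, its \emph{spectrum} is
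\begin{equation}
 P_n:=\re\bigl[(1+\jj\nu_n/a)\hat u_n\hat h_n^*\bigr]-D|\hat h_n|^2,\quad n\geq1 .
 \label{eq:spec}
\end{equation}
\end{definition}

The bus frequency that produces $h$ has $\hat\omega_n=\hat h_n/(1+\jj\nu_n/a)$ for $n\geq1$. Therefore,
\begin{equation}
 P_n=(1+\nu_n^2/a^2)\re\bigl[(\hat u_n-D\hat\omega_n)\hat\omega_n^*\bigr],
 \label{eq:spec2}
\end{equation}
and $P_n>0$ means that the inverter, including its droop, feeds the $n$th harmonic of the oscillation.

Regimes admit two scalings. Scaling the \emph{size}, that is, multiplying $(\kappa,D,\zu)$ by $c>0$, multiplies $z$, $u$, and $P$ by $c$. Scaling the \emph{amplitude}, that is, multiplying $(\zu,h)$ by $c$, multiplies $z$ and $u$ by $c$, and $P$ by $c^2$. Neither scaling changes $\kappa/D$.

\subsection{Construction of an Oscillating Network}

The network absorbs energy at each harmonic separately, so the inverters must feed all harmonics that are present. We arrange this in three steps.

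\emph{(s1)} An inverter with $\kappa>4D$ is held just beyond its power limit and is driven by short pulses, for which~\eqref{eq:diss} is almost tight. It then supplies more at low harmonics than it absorbs at high ones.

\begin{lemma}[Surplus of a wound-up filter]
\label{lem:rect}
Fix $a>0$ and $\kappa>4D>0$. There are summable numbers $\sigma_n\geq0$, $n\geq1$, with $\sigma_1>0$, and a number $0\leq\sigma^-<\sum_n\sigma_n$, with the following property. For every small $\epsilon$, there is a regime with these $\kappa$ and $D$, with period $T=\epsilon^{-2}$, with degree at most some $N(\epsilon)\geq1/\epsilon$, and with $0<\min z<\zu<\max z$. As $\epsilon\to0$, its spectrum $P^\epsilon$ satisfies
\begin{subequations}
\label{eq:rect}
\begin{align}
 &P_n^\epsilon\to\sigma_n\quad\text{for each }n,\label{eq:rect-a}\\
 &\limsup\textstyle\sum_n\max\{-P_n^\epsilon,0\}\leq\sigma^-,\label{eq:rect-b}\\
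 &\textstyle\sum_{n>\epsilon^{-16}}n^{1/4}|P_n^\epsilon|\to0 .\label{eq:rect-c}
\end{align}
\end{subequations}
\hfill$\Box$
\end{lemma}

\emph{(s2)} Other inverters move the surplus to the harmonics where it is needed. A filter whose state oscillates across its power limit can convert harmonics $n_1$ and $n_2$ into $n_1+n_2$ with a small relative loss. We state this in dual form, where $W_n$ is a price assigned to harmonic $n$.

\begin{lemma}[Conversion between harmonics]
\label{lem:mix}
Fix $a,\varrho>0$. There is $\gamma=O(\epsilon^{1/5})$, $\gamma\geq0$, such that the following holds for all small $\epsilon$, uniformly in $T$ and $N$. Let $W\in\real^N$ be nonnegative, and suppose that $\sum_{n\leq N}W_nP_n\leq0$ for every regime of degree at most $N$ with $\kappa=\varrho D$. Then, for $1\leq r\leq n\leq N$,
\begin{equation}
 W_n\leq g_nW_1,\qquad W_n\leq g_n^2\Bigl(W_r+\frac{2r}nW_1\Bigr),
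 \label{eq:price}
\end{equation}
where $g_n:=(1+\gamma)^{\lceil\log_2n\rceil}$. \hfill$\Box$
\end{lemma}

\emph{(s3)} Once there is a surplus at every harmonic, generators tuned as resonators close the loop exactly.

\begin{lemma}[Realization by a power network]
\label{lem:real}
Fix $a,\epsilon,T,\varrho>0$ and the frequency limits. Consider finitely many regimes of degree at most $N$ whose spectra have a positive sum at each $n=1,\ldots,N$. Suppose that the first has parameters $\kappa_1=ak_1$ and $D_1$ and satisfies $0<\min z_1<\zu_1<\max z_1$, and that the others have $\kappa_i=\varrho D_i$. Then there is a system with properties (i)--(iii) of Proposition~\ref{prop:sharp}. \hfill$\Box$
\end{lemma}

Proposition~\ref{prop:sharp} follows from Lemmas~\ref{lem:rect}--\ref{lem:real} by a separation argument, given at the end of the Appendix.

\section{Conclusion and Future Work}
\label{sec:concl}

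For the reduced linear model with constant loads and exact measurements, the condition $ak_i\leq4D_i$ guarantees that the clipped CBF filters of~\cite{source} recover from windup whenever the primary-control equilibrium is strictly admissible. Each inverter can check the condition using its own parameters. No larger constant gives this guarantee on all networks, and making the filters faster does not help in the worst case. The analysis does not cover phase-locked-loop and RoCoF-estimator dynamics, nonlinear power flows, or barrier slopes that differ among inverters. Finding the corresponding thresholds, and testing them in electromagnetic-transient simulations, is left for future work.

\appendix

\subsection{Proof of Lemma~\ref{lem:diss}}

The integral in $S$ is nonnegative. The second term is bounded, and it is nonnegative when $\omega^\star\in[\wl,\wu]$.

By~\eqref{eq:w}, the first term of $S$ has derivative $(u-u^\star)(w-y)$. Let $\omega_{\rm b}:=\wl$ if $u>0$, and $\omega_{\rm b}:=\wu$ otherwise. Since $\dot u=0$ almost everywhere on $\{u=0\}$, the second term has derivative $(\omega^\star-\omega_{\rm b})\dot u/a$. The left-hand side of~\eqref{eq:diss} therefore equals
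\begin{equation}
 (u-u^\star)(w-\omega^\star)+\frac{\dot u}a(y-\omega_{\rm b}).
 \label{eq:twoterms}
\end{equation}

Consider the second summand. Almost everywhere, $\dot u\in\{0,\dot z\}$. Suppose that $u>0$, so that $z>0$. If $y\leq\wl$, then $w\geq y$ and $\dot z\geq0$. If $y>\wl$, then $w\leq\max\{\wl,y-z/\kappa\}<y$ and $\dot z<0$. In both cases, $\dot u(y-\wl)\leq0$. The case $u<0$ is symmetric.

In case (b), the first summand is nonpositive. In case (a), it is at most $u(w-\omega^\star)$. Suppose that this product is positive and, by symmetry, that $u>0$. Then $w>\omega^\star\geq\wl$, which forces $w\leq y-z/\kappa$. Since $u\leq z$,
\[
 u(w-\omega^\star)\leq z\Bigl(y-\omega^\star-\frac z\kappa\Bigr)\leq\frac\kappa4(y-\omega^\star)^2 .
\]
This proves~\eqref{eq:diss}.

For comment (iv), note that $u=z$ and $\dot u=\dot z$ almost everywhere on $\{z\in[\zl,\zu]\}$. In the last case above, we also have $\epsilon\dot z\leq-z$ and $y-\wl\geq w-\omega^\star>0$. Thus~\eqref{eq:twoterms} is at most $z(w-\omega^\star)(1-1/(a\epsilon))$, which is nonpositive if $a\epsilon\leq1$.

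\subsection{Proof of Proposition~\ref{prop:conv}}

\emph{Part (i).} We choose $u^\star$ with $\omega^\infty+\one^\top u^\star/\beta=\omega^\star$. If $\omega^\infty\in[\wl,\wu]$, take $u^\star=0$. If $\omega^\infty<\wl$, take $u^\star=c\zu$ with a suitable $c\in[0,1]$. Then either $\omega^\star=\wl$, or $\omega^\star<\wl$ and $u^\star=\zu$. The case $\omega^\infty>\wu$ is symmetric. In all cases, Lemma~\ref{lem:diss} applies at every GFL bus.

Let $x^\star$ be the equilibrium of~\eqref{eq:plant} for $u=u^\star$, and set $\chi:=x-x^\star+\dot x/a$. Since $d$ is constant,
\[
 \dot\chi=A\chi+G(u-u^\star+\dot u/a),\qquad C\chi=y-\omega^\star\one
\]
almost everywhere. Let $\chi_\omega$ be the frequency block of $\chi$, so that $C\chi=\Phi\chi_\omega$. Define $V:=E(\chi)+\sum_iS_i(z_i)$. Adding~\eqref{eq:energy}, applied to $\chi$, and~\eqref{eq:diss} gives
\[
 \dot V\leq-\chi_\omega^\top\bigl(D_{\rm e}-\tfrac a4\Phi^\top K\Phi\bigr)\chi_\omega\leq-c_D|\chi_\omega|^2 .
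\]
Since $V$ is bounded below, $\chi_\omega\in L^2(0,\infty)$. The deviation $\omega_{\cG}-\omega^\star\one$ is the output of the stable system $a/(s+a)$ driven by $\chi_\omega$, so it tends to zero. Finally, $\Phi\one=\one$ gives the claim for the GFL buses.

\emph{Part (ii).} Now $u^\star=0$, $x^\star=x^\infty$, and $V\geq0$. Let $e_i:=y_i-\omega^\infty$. The rows of $\Phi$ are probability vectors, so $|e_i|\leq|\chi_\omega|$ and $\int_0^\infty e_i^2dt\leq V(0)/c_D$. For $z_i>0$, equation~\eqref{eq:w} gives
\[
 \epsilon\dot z_i\leq\max\{-z_i,\kappa_i(\wl-y_i)\}\leq\max\{-z_i,\kappa_i(|e_i|-\mu)\},
\]
and a symmetric bound holds for $z_i<0$. Using $|e_i|\leq\mu/2+e_i^2/(2\mu)$, we obtain, almost everywhere,
\begin{equation}
 \epsilon\frac{d|z_i|}{dt}\leq-\min\Bigl\{|z_i|,\frac{\kappa_i\mu}2\Bigr\}+\frac{\kappa_ie_i^2}{2\mu}.
 \label{eq:absz}
\end{equation}
The last term is integrable. Hence $|z_i|$ converges and the minimum is integrable, so $z_i\to0$. If $z(0)=0$, then $V(0)=V_0$, and integrating~\eqref{eq:absz} gives~\eqref{eq:activity}.

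Since $u\to0$ and $A$ is Hurwitz, $x\to x^\infty$ and $\dot x\to0$. Thus $y_i-z_i/\kappa_i\to\omega^\infty\in(\wl,\wu)$, and both $\textsf{ReLU}$ terms vanish after a finite time.

\subsection{Proof of Lemma~\ref{lem:per}}

Since $\epsilon\dot z\geq-z$, the half-line $z\geq0$ is forward invariant. On it, $\epsilon|\dot z|\leq\kappa\|h\|_\infty$. The solution that starts at $z_+:=\kappa\|h\|_\infty(1+T/\epsilon)$ therefore satisfies $z\geq\kappa h$ on $[0,T]$, and it ends at $z_+-\kappa T\hat h_0/\epsilon<z_+$. The solution that starts at $0$ ends at a nonnegative value. By the intermediate value theorem, there is a nonnegative periodic solution.

No periodic solution satisfies $z\geq\kappa h$ almost everywhere, because then $\epsilon\dot z=-\kappa h$ would have negative mean. Thus $z<\kappa\|h\|_\infty$ at some time, which gives the upper bound. Two distinct periodic solutions are strictly ordered, and their distance is nonincreasing, hence constant. This forces the smaller one to satisfy $z\geq\kappa h$ almost everywhere, a contradiction.

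By $\epsilon\dot z\geq-z$, a nonnegative periodic solution that vanishes once vanishes identically, and this requires $h\geq0$ almost everywhere. The last claim follows from the two bounds, the Arzel\`a--Ascoli theorem, and uniqueness.

\subsection{Proof of Proposition~\ref{prop:two}}

For two buses, $\Phi=1$, and the transfer function from $u$ to $\omega$ is $1/Y(s)$, where
\[
 Y(s)=Ms+D_{\rm e}+\frac1{R(1+\tau s)}
\]
and $R$ and $\tau$ are the governor parameters. Set $\mu:=(\wu-\wl)/4$, $\nu:=a/4$, and $T:=2\pi/\nu$. Let $\omega^0$ be the sinusoid with $\omega^0+\dot\omega^0/a=2\mu\cos\nu t$. Its amplitude is $8\mu/\sqrt{17}>1.9\mu$, and $|\dot\omega^0|/a\leq\mu/2$.

We seek a solution $\omega=\wl+\mu+\omega^0+v$. Here $v$ ranges over the set $\mathcal V$ of real $T$-periodic $C^1$ functions with $\hat v_0=\hat v_1=0$ and $\|v\|_\infty+\|\dot v\|_\infty/a\leq\mu/10$. Every such $\omega$ has $\min\omega\leq\wl-0.8\mu$, which is the required violation. The filter input is
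\[
 h=\mu+2\mu\cos\nu t+v+\dot v/a<\wu-\wl ,
\]
so~\eqref{eq:oneside} applies. Let $z=z[h]$. All constants below are uniform over $v\in\mathcal V$.

\emph{Choice of headroom.} When $\cos\nu t\leq-0.8$, we have $h\leq-\mu/2$ and $\epsilon\dot z\geq\kappa\mu/2$. Thus $\max z$ is bounded away from zero. Since $\min z\geq e^{-T/\epsilon}\max z$, there is a constant $z_->0$ with $z\geq z_-$.

Suppose that $\omega^0(t)\geq0$. Then $2\mu\cos\nu t\geq-\mu/2$, and so $h\geq\mu/5$ on $[t,t+t_0]$, where $t_0:=1/(10\nu)$. Consequently,
\[
 z(t)-\min z\geq z(t)-z(t+t_0)\geq\delta_0,
\]
with $\delta_0:=(t_0/\epsilon)\min\{z_-,\kappa\mu/5\}$. Fix $\delta\in(0,\delta_0)$ and set $\zu:=\min z+\delta$. Then $z>\zu$ on the half period where $\omega^0\geq0$. The function $u-\zu$ takes values in $[-\delta,0]$, is not identically zero, and vanishes where $\omega^0\geq0$. Hence $\int_0^Tu\,\omega^0dt>0$. Therefore $Y_1:=\hat u_1/\hat\omega_1^0$ satisfies $\re Y_1>0$ and $|Y_1|=O(\delta)$.

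\emph{Choice of plant.} Let $D_{\rm e}:=\frac12\re Y_1$, shared equally by the two buses, and define $R$ and $\tau$ by
\[
 R(1+\jj\nu\tau)=(Y_1-D_{\rm e}-\jj M\nu)^{-1}.
\]
Then $Y(\jj\nu)=Y_1$. For small $\delta$, the right-hand side has positive real and imaginary parts, so $R,\tau>0$. As $\delta\to0$, we have $R\to0$ and $R\tau\to1/(M\nu^2)$. For small $\delta$ and all $n\geq2$, it follows that
\[
 |Y(\jj n\nu)|\geq Mn\nu-\frac1{R\tau n\nu}\geq M\nu\Bigl(n-\frac2n\Bigr)\geq\frac{Mn\nu}2 .
\]

\emph{Higher harmonics.} Define the real function $v^+$ by $\hat v_n^+:=\hat u_n/Y(\jj n\nu)$ for $n\geq2$ and $\hat v_0^+=\hat v_1^+=0$. Then $\|\dot v^+\|_2\leq2\delta/M$, and $\|\ddot v^+\|_2\leq2\|\dot u\|_2/M$ is bounded by Lemma~\ref{lem:per}. Since $\|\dot v^+\|_\infty^2\leq2T\|\dot v^+\|_2\|\ddot v^+\|_2$, the map $v\mapsto v^+$ sends $\mathcal V$ into itself for small $\delta$. Its range is bounded in $H^2$, and each Fourier coefficient of $v^+$ depends continuously on $v$. The map is therefore continuous in $C^1$, and Schauder's theorem gives a fixed point.

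At the fixed point, $Y(\jj n\nu)\hat\omega_n=\hat u_n$ for all $n\neq0$. The mean is matched by choosing $d$ so that $\omega^\infty=\wl+\mu-\hat u_0/\beta$. Since $\hat u_0$ is bounded and $\beta\geq1/R\to\infty$, we have $\omega^\infty\in(\wl,\wu)$ for small $\delta$. The lower power limit $\zl\leq0$ is arbitrary.

\subsection{Proof of Lemma~\ref{lem:rect}}

We use the following fact twice. If one sequence converges in $\ell^2$, and another is bounded in $\ell^2$ and converges termwise, then their termwise product converges in $\ell^1$.

\emph{A piecewise constant input.} Take $\zu=\kappa$ and a small $b\in(0,1)$. A \emph{cycle} consists of $h=2$ for a time $\epsilon\ln(1+b)$, followed by $h=-b^2$ for a time $\epsilon/b$. By~\eqref{eq:oneside}, a cycle takes $z/\kappa$ from $1+b$ to $1$ and back, so $u=\kappa$ throughout. The averages of $h$ and $h^2$ over a cycle are
\begin{align*}
 h_{\rm I}&=\frac{2\ln(1+b)-b}{\ln(1+b)+1/b}=b^2(1+O(b)),\\
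 h_{\rm II}&=\frac{4\ln(1+b)+b^3}{\ln(1+b)+1/b}=4b^2(1+O(b)).
\end{align*}
Since $\kappa>4D$, we can fix $b$, independent of $\epsilon$, such that $h_{\rm I}>0$ and
\begin{equation}
 (1-b)h_{\rm I}\bigl(\kappa(1-b)-Dh_{\rm I}\bigr)>Dh_{\rm II}.
 \label{eq:surplus}
\end{equation}

Define $h$ on a period of length $T=\epsilon^{-2}$ in four phases, starting from $z/\kappa=b$:
\begin{enumerate}
\item $h=-1$ for a time $\epsilon$, which raises $z/\kappa$ to $1+b$;
\item as many full cycles as fit in a time $bT$;
\item $h=2$ for a time $\epsilon\ln(1+1/b)$, which lowers $z/\kappa$ to $b$;
\item $h=0$ for the remaining time, which keeps $z$ constant.
\end{enumerate}
The mean of $h$ tends to $bh_{\rm I}>0$. For small $\epsilon$, the trajectory just described is therefore $z[h]$, and it satisfies $0<\min z<\zu<\max z$.

\emph{Its spectrum.} Regard all signals as functions of $t/T\in[0,1]$, and let $\iota$ be the indicator of $[0,b]$. The derivative $\dot u$ is $O(1/\epsilon)$ in phases 1 and 3, and zero otherwise. Thus $\|\dot u\|_2^2=O(1/(\epsilon T))=O(\epsilon)$, and
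\[
 u+\dot u/a\to\kappa b+\kappa(1-b)\iota\quad\text{in }L^2 .
\]
Moreover, $h\to h_{\rm I}\iota$ weakly in $L^2$, and $\|h\|_2^2\to bh_{\rm II}$. The first term of~\eqref{eq:spec} therefore converges in $\ell^1$ to the nonnegative sequence $\kappa(1-b)h_{\rm I}|\hat\iota_n|^2$. This gives~\eqref{eq:rect-a} and~\eqref{eq:rect-b} with
\[
 \sigma_n:=h_{\rm I}\bigl(\kappa(1-b)-Dh_{\rm I}\bigr)|\hat\iota_n|^2,\qquad\sigma^-:=\tfrac12Dbh_{\rm II}.
\]
We have $\hat\iota_1\neq0$ and $\sum_{n\geq1}|\hat\iota_n|^2=b(1-b)/2$. Hence~\eqref{eq:surplus} gives $\sigma_n\geq0$, $\sigma_1>0$, and $\sum_n\sigma_n>\sigma^-$.

The total variation of $h$ over a period is $O(\epsilon^{-3})$, so $|\hat h_n|=O(\epsilon^{-3}/n)$. Since $u+\dot u/a-Dh$ is bounded in $L^2$, the Cauchy--Schwarz inequality bounds the sum in~\eqref{eq:rect-c} by
\[
 O(\epsilon^{-3})\Bigl(\sum_{n>\epsilon^{-16}}n^{-3/2}\Bigr)^{1/2}=O(\epsilon).
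\]

\emph{Finite degree.} Fix $\epsilon$, and replace $h$ by its Fej\'er mean $h^N$ of degree $N$. These means are uniformly bounded and converge to $h$ in $L^1$, so $z[h^N]\to z[h]$ uniformly. By Lemma~\ref{lem:per}, the Fourier coefficients of $u^N+\dot u^N/a-Dh^N$ are bounded in $\ell^2$ and converge termwise. Also, $n^{1/4}\hat h_n^N\to n^{1/4}\hat h_n$ in $\ell^2$. It follows that $\sum_nn^{1/4}|P_n^N-P_n|\to0$ as $N\to\infty$. Choose $N(\epsilon)\geq1/\epsilon$ so that this sum is at most $\epsilon$ and the strict inequalities on $z$ still hold. The resulting regime satisfies~\eqref{eq:rect}.

\subsection{Proof of Lemma~\ref{lem:mix}}

\emph{A family of regimes.} Let $\delta:=a\epsilon/\varrho$. Let $\xi$ be a real even trigonometric polynomial of degree at most $N$ that changes sign, and put $\varphi:=\max\{-\xi,0\}$. Take $\kappa=\epsilon$, $D=\epsilon/\varrho$, and $h=\mu-\dot\xi$, with $\mu>0$ small. Then $z=z[h]$ is positive by Lemma~\ref{lem:per}.

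By~\eqref{eq:oneside}, $\dot z\geq-h=\dot\xi-\mu$. The periodic function $z-\xi$ therefore has oscillation at most $\mu T$. Set $\zu:=z(t_*)$, where $t_*$ is a zero of $\xi$. Then $|z-\zu-\xi|\leq\mu T$, and $u-\zu\to-\varphi$ uniformly as $\mu\to0$. The coefficients $\hat\xi_q$ and $\hat\varphi_q$ are real, and $\hat h_q=-\jj\nu_q\hat\xi_q$ for $q\geq1$. Hence $P_q\to(\nu_q^2/a)\hat\xi_q(\hat\varphi_q-\delta\hat\xi_q)$, and the hypothesis gives
\begin{equation}
 \sum_{q=1}^Nq^2W_q\,\hat\xi_q(\hat\varphi_q-\delta\hat\xi_q)\leq0 .
 \label{eq:test}
\end{equation}

\emph{One conversion.} Let $n=n_1+n_2\leq N$ with integers $n_1,n_2\geq n/4$, and write $c_q(t):=1-\cos\nu_qt$. From $|\sin(\alpha_1+\alpha_2)|\leq|\sin\alpha_1|+|\sin\alpha_2|$ and the Cauchy--Schwarz inequality,
\[
 c_n\leq F:=\frac n{n_1}c_{n_1}+\frac n{n_2}c_{n_2}.
\]
Let $\eta:=\delta^{1/5}<1$ and choose
\[
 \xi:=(1+\eta)F-c_n-\eta^2 .
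\]
This function is negative at $t=0$ and has positive mean. Where $\xi<0$, we have $\eta F<\eta^2$ and thus $c_n<\eta$. Therefore $\hat\varphi_n\geq(1-\eta)\hat\varphi_0$, while $\hat\varphi_q\leq\hat\varphi_0$ for every $q$.

We next bound $\hat\varphi_0$ from below. If both phases $\nu_{n_1}t$ and $\nu_{n_2}t$ are within $\eta/4$ of $2\pi\mathbb Z$, then $F\leq\eta^2/4$ and $\varphi\geq\eta^2/2$. Divide the torus of phase pairs into $\lceil8\pi/\eta\rceil^2\leq(27/\eta)^2$ equal squares. One square is visited during a fraction at least $(\eta/27)^2$ of the period. Subtracting one visiting time from all the others gives a set of the same measure on which both phases are within $\eta/4$ of $2\pi\mathbb Z$. Hence $\hat\varphi_0\geq\eta^4/1500$, that is, $\delta/\hat\varphi_0\leq1500\eta$.

We have $\hat\xi_n=1/2$ and $\hat\xi_{n_i}=-(1+\eta)n/(2n_i)$, where the two contributions are added if $n_1=n_2$. In either case, $|\hat\xi_{n_i}|\leq4$. Substituting in~\eqref{eq:test} and dividing by $n\hat\varphi_0/2$ yields
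\begin{multline*}
 \Bigl(1-\eta-\frac\delta{2\hat\varphi_0}\Bigr)nW_n\\
 \leq(1+\eta)\Bigl(1+\frac{4\delta}{\hat\varphi_0}\Bigr)(n_1W_{n_1}+n_2W_{n_2}).
\end{multline*}
For small $\epsilon$, we conclude that
\begin{equation}
 nW_n\leq(1+\gamma)(n_1W_{n_1}+n_2W_{n_2}),
 \label{eq:subadd}
\end{equation}
where $\gamma=O(\eta)$ does not depend on $T$, $N$, $n_1$, or $n_2$.

\emph{Repeated conversion.} Write $n$ as a sum of $\lfloor n/r\rfloor$ blocks. One block has size $r'\in[r,2r)$, and the others have size $r$. A group of $q\geq2$ blocks has total size less than $(q+1)r$. If it is split into $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$ blocks, each part has size at least $\lfloor q/2\rfloor r\geq(q+1)r/4$, so~\eqref{eq:subadd} applies. After at most $\lceil\log_2n\rceil$ rounds of splitting, only single blocks remain. Thus
\[
 nW_n\leq g_n\bigl((n-r')W_r+r'W_{r'}\bigr).
\]
For $r=1$, this is the first bound in~\eqref{eq:price}. Applying that bound to $W_{r'}$ gives the second.

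\subsection{Proof of Lemma~\ref{lem:real}}

\emph{Normalization.} For each $i\geq2$, scale the amplitude by some $c_i$ and the size by $c_i^{-2}$, so that $h_i$ has the same mean as $h_1$. The spectra do not change.

Next, add two regimes with this mean and with identical parameters satisfying $\kappa=\varrho D$. Their inputs have degree $N$, with $\hat h_n=\eta$ and $\hat h_n=\jj\eta$, respectively, for $1\leq n\leq N$. We take $\eta>0$ so small that both inputs are positive, which gives $z=0$. We take their size so small that the total spectrum remains positive.

Finally, scale all amplitudes by a common factor so that $\max_th_i<\wu-\wl$ for every $i$. The parameters $\kappa_1$ and $D_1$ have not changed. Let $m$ be the number of regimes, $\mu$ their common mean, and $\omega^0$ the $\real^m$-valued trigonometric polynomial with $\omega_i^0+\dot\omega_i^0/a=\wl+h_i$.

Let $\mathcal V_r$ be the set of $T$-periodic $\real^m$-valued functions $v$ with $\|v\|_{C^1}\leq r$ and $\hat v_n=0$ for $|n|\leq N$. For $\omega=\omega^0+v$, the filter inputs are $h_i+v_i+\dot v_i/a$. Let $z$ and $u$ be the corresponding periodic responses. By Lemma~\ref{lem:per}, they depend continuously on $v$. For small $r$, they solve~\eqref{eq:filter}, and $z_1$ satisfies the required strict inequalities. Define
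\[
 Q_n(v):=\hat u_n-D_{\cF}\hat\omega_n+\frac{\hat\omega_n}{\jj\nu_n}\in\mathbb C^m,\qquad n\geq1 .
\]
Since $\dot u$ and $\dot\omega$ are uniformly bounded, $\sum_nn^2|Q_n(v)|^2$ is bounded on $\mathcal V_r$. For $n\leq N$, equation~\eqref{eq:spec2} gives $\re[Q_n(0)^*\hat\omega_n^0]>0$. The entries of $Q_n(0)$ for the two added regimes are nonzero and have ratio $\jj$. Hence the real and imaginary parts of $Q_n(0)$ are linearly independent.

\emph{Interpolation.} Let $\phi_l$ enumerate the vectors $c(\mathbf e_i+\mathbf e_{i'})$, $1\leq i\leq i'\leq m$, where the $\mathbf e_i$ are the coordinate vectors and $c>0$ is so small that $N\sum_l\phi_l<\one$. The matrices $\phi_l\phi_l^\top$ form a basis of the symmetric matrices, and their sum $\Sigma$ is positive definite.

Fix $n\leq N$, and write $Q=Q_n(0)=q_1+\jj q_2$ with $q_1,q_2$ real. Define $\rho_n:=\re[Q^*\hat\omega_n^0]/(Q^*\Sigma Q)>0$, and define real vectors $b_1,b_2$ by
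\[
 \hat\omega_n^0-\rho_n\Sigma Q=\jj(b_1+\jj b_2).
\]
The choice of $\rho_n$ gives $q_1^\top b_2=q_2^\top b_1$. Since $q_1$ and $q_2$ are independent, there is a real symmetric $X$ with $Xq_1=b_1$ and $Xq_2=b_2$. Thus $(\rho_n\Sigma+\jj X)Q=\hat\omega_n^0$.

For $\zeta=(\zeta_{nl})$, define the complex-linear map
\[
 L_v\zeta:=\Bigl(\sum_l\zeta_{nl}\phi_l\phi_l^\top Q_n(v)\Bigr)_{n=1}^N .
\]
Expanding each $X$ in the basis gives $\zeta^0$ with $\re\zeta^0_{nl}=\rho_n>0$ and $L_0\zeta^0=(\hat\omega_n^0)_{n=1}^N$. The map $L_0$ is onto, because a complex symmetric matrix can send a given nonzero vector to any vector. For small $r$, the pseudoinverse $L_v^\dagger$ is therefore a bounded right inverse of $L_v$ that is continuous on $\mathcal V_r$. Fix a closed ball $\mathcal Z$ centered at $\zeta^0$ on which all $\re\zeta_{nl}$ are positive.

\emph{The network.} Given $\zeta\in\mathcal Z$ and a large $\lambda$, take $m$ GFL buses, one generator for each pair $(n,l)$, and one further generator, called the hub. The lines have the following susceptances:
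\begin{itemize}
\item $(\phi_l)_i$ between GFL bus $i$ and generator $(n,l)$, with no line if this number is zero;
\item $1-N\sum_l(\phi_l)_i$ between GFL bus $i$ and the hub;
\item $\lambda\nu_n^2-\nu_n\im(1/\zeta_{nl})-\one^\top\phi_l$ between generator $(n,l)$ and the hub.
\end{itemize}
For large $\lambda$, all lines to the hub have positive susceptance, so the network is connected. Generator $(n,l)$ has inertia $\lambda$ and damping $\re(1/\zeta_{nl})>0$. The hub has inertia and damping $\lambda^3$. For all generators, $R=\lambda$ and the governor time constant is $1$.

In this network, $\cB_{\cF\cF}=I$, column $(n,l)$ of $\Phi$ is $\phi_l$, and $\cB_{\rm r}=\cB_{\cG\cG}-\Phi^\top\Phi$. Define
\[
 Y(s):=M_{\cG}s+D_{\cG}+R_{\cG}^{-1}(I+T_{\cG}s)^{-1}+\cB_{\cG\cG}/s .
\]
The Hermitian part of $Y(\jj\nu_n)$ is positive definite, so $Z_n:=\Phi Y(\jj\nu_n)^{-1}\Phi^\top$ is well defined. The $n$th harmonic of~\eqref{eq:plant} reads
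\[
 Y(\jj\nu_n)\hat\omega_{\cG,n}=\Phi^\top\Bigl(\hat u_n-D_{\cF}\hat\omega_{\cF,n}+\frac{\hat\omega_{\cF,n}}{\jj\nu_n}\Bigr).
\]
Since $A$ is Hurwitz, the periodic response of~\eqref{eq:plant} to $u$ is unique. Its GFL frequency equals $\omega=\omega^0+v$ if the means agree and
\begin{equation}
 \hat\omega_n=Z_nQ_n(v),\qquad n\geq1 .
 \label{eq:balance}
\end{equation}

We estimate $Z_q$ as $\lambda\to\infty$, uniformly in $\zeta\in\mathcal Z$ and $q\geq1$. Let $\Lambda$ be the diagonal part of $Y(\jj\nu_q)$. Its entry for generator $(n,l)$ is $1/\zeta_{nl}+O(1/\lambda)$ if $q=n$. If $q\neq n$, this entry is $\jj\lambda(\nu_q^2-\nu_n^2)/\nu_q+O(1)$, whose modulus is at least $c'\lambda q$ for a constant $c'>0$. The entry for the hub has modulus at least $c'\lambda^3q$. The off-diagonal entries lie in the row and column of the hub and are $O(\lambda)$. For any diagonal square root of $\Lambda$, it follows that $\Lambda^{-1/2}(Y-\Lambda)\Lambda^{-1/2}=O(\lambda^{-1/2})$, and so
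\[
 Y(\jj\nu_q)^{-1}=\Lambda^{-1/2}\bigl(I+O(\lambda^{-1/2})\bigr)\Lambda^{-1/2}.
\]
Consequently,
\begin{equation}
 Z_q=\begin{cases}
 \sum_l\zeta_{ql}\phi_l\phi_l^\top+O(\lambda^{-1/2}),&q\leq N,\\
 O(1/(\lambda q)),&q>N .
 \end{cases}
 \label{eq:Z}
\end{equation}

\emph{An exact periodic solution.} On $\mathcal Z\times\mathcal V_r$, define $(\zeta,v)\mapsto(\zeta^+,v^+)$ by
\begin{align*}
 \zeta^+&:=\zeta^0+L_v^\dagger\Bigl[\bigl(\hat\omega_n^0-Z_nQ_n(v)\bigr)_{n=1}^N+L_v(\zeta-\zeta^0)\Bigr],\\
 \hat v_n^+&:=Z_nQ_n(v),\qquad n>N,
\end{align*}
where $v^+$ is real and has no harmonics with $|n|\leq N$. By~\eqref{eq:Z}, the term in square brackets equals $(L_0-L_v)\zeta^0+O(\lambda^{-1/2})$, and $\|v^+\|_{H^2}=O(1/\lambda)$. Choosing first $r$ small and then $\lambda$ large, we obtain a map of $\mathcal Z\times\mathcal V_r$ into itself with relatively compact range. The map is continuous, because its range is relatively compact and $\zeta^+$ and each $\hat v_n^+$ are continuous. Schauder's theorem gives a fixed point. Applying $L_v$ to the first equation shows that~\eqref{eq:balance} holds there for $n\leq N$. The second equation gives~\eqref{eq:balance} for $n>N$.

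To match the means, choose $d$ so that $\omega^\infty=\wl+\mu-\one^\top\hat u_0/\beta$. Here $\hat u_0$ is bounded, $\beta\geq\lambda^3$, and $0<\mu<\wu-\wl$. Thus $\omega^\infty\in(\wl,\wu)$ for large $\lambda$. Finally, $K$ does not depend on $\lambda$ and $\Gamma=O(1/\lambda)$, so~\eqref{eq:gain} holds for large $\lambda$. The limits $\zl_i\leq0$ are arbitrary.

\subsection{Proof of Proposition~\ref{prop:sharp}}

Apply Lemma~\ref{lem:rect} with $\kappa=ak_1$ and $D=D_1$, and use its $T$ and $N=N(\epsilon)$. Let $\mathcal K_\epsilon\subseteq\real^N$ be the convex cone generated by $P^\epsilon$ and by the spectra of all regimes of degree at most $N$ with $\kappa=\varrho D$. We claim that $\mathcal K_\epsilon$ contains a strictly positive vector for every small $\epsilon$.

Suppose that this fails along a sequence $\epsilon\to0$. Separating $\mathcal K_\epsilon$ from the open positive orthant gives a nonzero $W^\epsilon\geq0$ with $\sum_nW_n^\epsilon P_n\leq0$ for all $P\in\mathcal K_\epsilon$. By~\eqref{eq:price}, $W_1^\epsilon>0$, and we normalize $W_1^\epsilon=1$. Since $\gamma=O(\epsilon^{1/5})$, we have $g_n\to1$ uniformly over $n\leq\epsilon^{-16}$. For small $\epsilon$, we also have $W_n^\epsilon\leq g_n\leq2n^{1/4}$ for all $n\leq N$. Pass to a subsequence on which $W_n^\epsilon\to W_n\in[0,1]$ for every $n$, and let $W_*:=\inf_nW_n$.

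Fix $\eta>0$, an index $r$ with $W_r<W_*+\eta$, and an integer $n_0>\max\{r,2r/\eta\}$. For small $\epsilon$, the second bound in~\eqref{eq:price} gives
\[
 W_n^\epsilon\leq W_*+3\eta,\qquad n_0<n\leq\min\{N,\epsilon^{-16}\}.
\]
Split the nonpositive sum $\sum_nW_n^\epsilon P_n^\epsilon$ at $n_0$ and at $\epsilon^{-16}$. Applying~\eqref{eq:rect-a}, \eqref{eq:rect-b}, and~\eqref{eq:rect-c} to the three parts, we obtain
\[
 0\geq\sum_{n\leq n_0}W_n\sigma_n-(W_*+3\eta)\sigma^- .
\]
Let $n_0\to\infty$ and then $\eta\to0$. Since $W_1=1$, $W_n\geq W_*$, and $\sigma_n\geq0$,
\[
 0\geq(1-W_*)\sigma_1+W_*\Bigl(\sum_n\sigma_n-\sigma^-\Bigr).
\]
The right-hand side is a convex combination of two positive numbers. This contradiction proves the claim.

For every small $\epsilon$, some finite nonnegative combination of the generators of $\mathcal K_\epsilon$ is thus strictly positive. Adding a small multiple of $P^\epsilon$ and rescaling, we may assume that the coefficient of $P^\epsilon$ is $1$. The other positive coefficients are absorbed by scaling the sizes of the corresponding regimes. Lemma~\ref{lem:real} then gives the required system.

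\end{document}
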